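\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathsf E}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Domain walls and Sherrington-Kirkpatrick fluctuations in long-range spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replica field theory predicts the relation $\theta=d\mu$ between the domain wall exponent of a high-dimensional spin glass and the fluctuation exponent of the Sherrington-Kirkpatrick (SK) model. We prove it, in zero field and at every fixed $0<T<T_c$, for Gaussian Ising spin glasses on a $d$-dimensional torus whose bond variances follow a square integrable, positive definite profile on the scale of the torus. This includes the ring with couplings decaying as $r^{-\sigma}$, $\sigma<\frac14$, but not short-range models. For $N$ spins, the periodic and antiperiodic free energies can be coupled to two independent SK free energies with mean error $O(\log^{24}N)$. With the recently announced value $\mu=\frac16$ this gives $\theta=d/6$.
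\end{abstract}

\maketitle

The stiffness of a spin glass of linear size $L$ is measured by the change $\Delta F_{DW}\sim L^\theta$ of its free energy when periodic boundary conditions are made antiperiodic. In the replica symmetry breaking phase, field theory predicts that $\Delta F_{DW}$ scales like the sample-to-sample fluctuations $N^\mu$ of the SK model with $N=L^d$ spins, so that $\theta=d\mu$ \cite{AMY,AM}. The calculation has been extended \cite{AWMK} to the long-range ring of Kotliar, Anderson and Stein \cite{KAS}. This prediction motivated Aspelmeier's exact relation between the SK fluctuations and bond chaos \cite{Asp}.

Much is now known about $\mu$. Chatterjee used chaos to prove that the SK variance is $o(N)$ \cite{Chatterjee}. Aronow and Lopatto showed that below $T_c$ it lies between $cN^{4/15}$ and $CN^{7/15}$ \cite{AL}. A recent preprint of OpenAI obtains the order $N^{1/3}$ and a limit law \cite{OAI}. Models with spatial structure, on the other hand, have been compared with the SK model below $T_c$ at the level of the free energy density \cite{FT,CIM}. Such a comparison allows an error $o(N)$, which is far larger than a domain wall free energy. We know of no proof of $\theta=d\mu$ in any model.

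In this paper we make the comparison with a polylogarithmic error. Fix $\beta>1$ and write
\[
F(J)=\log\sum_{s\in\{\pm1\}^N}e^{\beta H_J(s)},\qquad H_J(s)=\sum_{i<j}J_{ij}s_is_j .
\]
Let the pairs $(J_{ij},\tilde J_{ij})$, $i<j$, be independent centered Gaussian vectors with $\E J_{ij}^2=\E\tilde J_{ij}^2=S_{ij}$ and $\E J_{ij}\tilde J_{ij}=A_{ij}$. The matrices $S$ and $A$ are symmetric with zero diagonal. We assume, with $C_0$ and $\gamma\in(0,1)$ independent of $N$:
\begin{itemize}
\item[(A1)] $S$ has row sums $1$, is invariant under a transitive group of permutations, and $\Tr S^2\le C_0$.
\item[(A2)] The spectrum of $S$ on $\one^\perp$ lies in $[-o(1),1-\gamma]$.
\item[(A3)] The operator norm of $A$ is at most $1-\gamma$.
\end{itemize}
The SK model is the case $S=\Pi:=(\one\one^T-\mathrm{Id})/(N-1)$. Replacing $N-1$ by $N$ changes its free energy by $O(1)$ in $L^2$.

\begin{theorem}\label{main}
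Assume (A1)--(A3) and $\beta>1$. Let $F=F(J)$ and $\tilde F=F(\tilde J)$, and let $G,\tilde G$ be independent SK free energies with the same $N$ and $\beta$. For large $N$ the two pairs can be coupled so that
\[
\E|F-G|+\E|\tilde F-\tilde G|\le C\log^{24}N .
\]
Moreover, the standard deviations satisfy
\[
|\sd(F)-\sd(G)|+|\sd(F-\tilde F)-\sqrt2\,\sd(G)|\le C\log^{24}N .
\]
\end{theorem}

To apply this to domain walls, let $W\in L^2$ be an even probability density on the unit $d$-torus with nonnegative Fourier coefficients. On $\{0,\dots,L-1\}^d$ take $S_{ij}=W_L(i-j)$. Here $W_L\ge0$ is even and $L$-periodic, vanishes at $0$, sums to $1$, and satisfies $L^dW_L(\lfloor Ly\rfloor)\to W(y)$ in $L^2$. Put $F_P=F(J)$. Obtain $F_{AP}$ by reversing the bonds that cross the boundary in the first direction, namely those with $|i_1-j_1|>L/2$.

\begin{corollary}\label{dw}
For these models and every $\beta>1$, as $L\to\infty$ with $N=L^d$,
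\[
\E(F_P-F_{AP})^2=(2+o(1))\Var G .
\]
By \cite{OAI}, $N^{-1/3}\Var G\to c_\beta\in(0,\infty)$ and $N^{-1/6}(G-\E G)$ converges in law to some $Z$. Given that result,
\[
\E(F_P-F_{AP})^2\sim2c_\beta L^{d/3},\qquad L^{-d/6}(F_P-F_{AP})\Rightarrow Z-\tilde Z ,
\]
where $\tilde Z$ is an independent copy of $Z$.
\end{corollary}

\begin{proof}
The rescaled kernels of $S$ and $A$ converge in Hilbert-Schmidt norm to convolution by $W$, acting on periodic and on antiperiodic functions respectively. The limiting eigenvalues are $\int_{[-1/2,1/2]^d}W(y)\cos(k\cdot y)\,dy$, with $k\in2\pi\mathbb Z^d$ in the first case and $k\in2\pi\mathbb Z^d+\pi e_1$ in the second. They have modulus less than $1$ for $k\ne0$ and tend to zero as $|k|\to\infty$. Hence (A1)--(A3) hold for large $L$. Now use Theorem~\ref{main}, the equality $\E F_P=\E F_{AP}$, and the bound $\Var G\ge cN^{4/15}$ of \cite[Thm.~1.4]{AL}.
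\end{proof}

In one dimension the Fourier coefficients are nonnegative whenever $W$ is convex on $(0,1)$. The corollary therefore covers the ring with $S_{ij}\propto r_{ij}^{-2\sigma}$, $0\le\sigma<\frac14$, where $r_{ij}$ is the arc or the chord distance. In any dimension it covers the profiles $W\propto\prod_k(1-|y_k|/\kappa)_+$ with $0<\kappa\le\frac12$.

The method is an interpolation between $(S,A)$ and $(\Pi,0)$. Its error terms involve only the spatially varying part of the overlap and the overlap between the two systems. We show that these terms are bounded, although the uniform mode of the overlap is marginal. Several ingredients come from elsewhere. Log-concavity of the disorder given a spin configuration, combined with gauge symmetry, was used in \cite{AL}. Perturbations indexed by a Ruelle cascade appear in \cite{Mourrat}. The cavity and two-replica interpolations are those of Talagrand \cite{Tal}. The replicon decomposition goes back to the stability analysis of \cite{DK,TDK}. Convergence of the unperturbed SK overlap law is proved in \cite{AL2}; we need a perturbed version and obtain it by a different argument.

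We use the following facts about the Parisi solution. For a distribution function $\zeta$ on $[0,1]$, let
\[
\partial_r\Phi+\tfrac{\beta^2}2(\Phi_{yy}+\zeta\Phi_y^2)=0,\qquad\Phi(1,y)=\log2\cosh y,\qquad dy_r=\beta^2\zeta\Phi_y\,dr+\beta\,dB_r,\quad y_0=0,
\]
and put $\Gamma(r)=\E\Phi_y(r,y_r)^2$. The spatial derivatives of $\Phi$ are bounded uniformly in $\zeta$. Along the diffusion, $\Phi_y$ is a martingale and $\Phi_{yy}$ has drift $-\beta^2\zeta\Phi_{yy}^2$. One has
\begin{equation}\label{Gamma}
\Gamma'=\beta^2\E\Phi_{yy}^2,\qquad\Gamma''=\beta^4\E(\Phi_{yyy}^2-2\zeta\Phi_{yy}^3)\quad\text{a.e.},
\end{equation}
and $\Gamma'$ depends continuously on $\zeta\in L^1$, uniformly in $r$ \cite{AC}, \cite[Sec.~2]{Lop}. The Parisi formula states that $\E G/N$ converges to $\mathcal P=\min_\zeta[\Phi(0,0)-\frac{\beta^2}2\int r\zeta\,dr]$ \cite{Guerra,Tal}. On the support of the minimizing measure $\nu$ we have $\Gamma(r)=r$ and $\Gamma'(r)\le1$ \cite{AC}. By \cite[Thm.~1.1]{Lop}, this support is an interval $[0,q_*]$ with $q_*<1$, and $\nu$ has an atom at $q_*$. The quantile function $p(x)$ of $\nu$ is therefore continuous, vanishes at $0$, and equals $q_*$ near $x=1$.

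\paragraph{Interpolating Hamiltonians.}
For $0\le t\le1$ let the bonds have variances $S_t=(1-t)\Pi+tS$ and covariances $A_t=tA$. Assumptions (A1)--(A3) hold uniformly in $t$. Set
\[
K=\lceil\log^4N\rceil,\qquad\Delta=\frac1{K+1},\qquad x_l=l\Delta,\qquad p_l=p(x_l),\qquad h^2=\frac{K^5}N .
\]
Let $(v_\alpha)_{\alpha\in\mathbb N^K}$ be a Ruelle cascade with parameters $x_1,\dots,x_K$. Attach an independent standard Gaussian vector $\omega\in\mathbb R^N$ to each vertex other than the root. We use the Gibbs measure on pairs $(s,\alpha)$ with partition function
\begin{equation}\label{pinned}
e^{F_t}=\sum_\alpha v_\alpha\sum_s\exp\Big(\beta H_J(s)+h\sum_{l=1}^K\omega(\alpha|l)\cdot s\Big).
\end{equation}
We define $\tilde F_t$ in the same way from $\tilde J$, with an independent cascade and independent vectors $\omega$.

The added field is weak. If $V$ is a centered Gaussian field of variance at most $m$, independent of a probability measure $\langle\cdot\rangle$, then Jensen's inequality gives $\E\langle e^V\rangle^{\pm1}\le e^{m/2}$. Hence
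\begin{equation}\label{weak}
\|F_t-F(J)\|_2\le CK^6\le C\log^{24}N .
\end{equation}
The same bound on the denominator, and Markov's inequality on the numerator, show that a field of variance $o(N)$ cannot spoil an exponentially small Gibbs probability, except on an exponentially unlikely set of disorder.

For distinct replicas $a,b$, the \emph{level} $a\wedge b\in\{0,\dots,K\}$ is the depth at which their paths separate. We put $a\wedge a=K+1$ and call the array of levels the \emph{tree}. We recall the standard description of the cascade \cite{Pan,PT}. The tree has the same law as for the bare cascade and is independent of $J$. In particular $1\wedge2$ is uniform on $\{0,\dots,K\}$. Let $\Psi_K$ be the logarithm of the sum over $s$ in Eq.~\eqref{pinned}, and put $\Psi_{l-1}=x_l^{-1}\log\E_{\omega_l}e^{x_l\Psi_l}$. Given $J$ and the tree, the vectors $\omega_l$ are generated from the root with density $e^{x_l(\Psi_l-\Psi_{l-1})}$ relative to Gaussian measure, independently along distinct branches. The spins are drawn independently at the end.

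We write $\E$ for the average over disorder and replicas, $\Ec$ for this average conditional on the tree, and $\Ec_l$ when $1\wedge2=l$. A conditional average depends only on the subtree of the replicas that occur in it. We also write $s^{ab}=(s_i^as_i^b)_{i\le N}$ and $q_{ab}=N^{-1}\one\cdot s^{ab}$.

If $X(c)$ is a function of the tree of $1,\dots,n,c$, define the \emph{replica sum}
\[
\sum_cX(c)=\sum_{c=1}^nX(c)-n\,\E[X(n+1)\mid\text{tree of }1,\dots,n].
\]
Its modulus is at most $2n\sup|X|$. A new replica that branches off at a vertex of depth $l$ with $k$ occupied children receives the weight $x_l-kx_{l+1}<0$. The same expression counts the leaves of a regular tree with integer block sizes $x_0,\dots,x_K,x_{K+1}=1$. The usual rules for finite sums are polynomial identities in the $x_l$, so they hold for replica sums too. For instance $\sum_c1=0$ and $\sum_c1\{a\wedge c=l\}=-\Delta$ for $l\le K$. We abbreviate $\frac12\sum_{c\ne d}$ to $\sum_{c<d}$.

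If the covariance $\mathcal C(a,b)$ of the Hamiltonian depends on a parameter and $\mathcal C(a,a)$ is nonrandom, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\partial\,\Ec f=\sum_{c<d}\Ec f\,\partial\mathcal C(c,d).
\end{equation}
For two systems one adds the corresponding term for the second, and the term $\sum_c\sum_d\Ec f\,\partial\mathcal C^\times(c,d)$. Here $\mathcal C^\times$ is the cross covariance, and $c$ and $d$ range over the replicas of the first and second system.

The matrices $E_r(a,b)=1\{a\wedge b\ge r\}$, $0\le r\le K+1$, multiply by $E_rE_l=x_{\max(r,l)}E_{\min(r,l)}$. For $Y=\sum_rY_rE_r$, with scalar or matrix coefficients, put $\hat Y(r)=\sum_{l\ge r}x_lY_l$. Then
\begin{equation}\label{leibniz}
\widehat{YZ}(r)=\hat Y(r)\hat Z(r),\qquad(YZ)_r=Y_r\hat Z(r)+\hat Y(r+1)Z_r .
\end{equation}
It follows that $Y$ is invertible if all $\hat Y(r)$, $r\le K+1$, are invertible.

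Suppose that $P(a,b)=c_{a\wedge b}$ with $0=c_0\le\dots\le c_{K+1}=1$. Let $\zeta=x_r$ on $[c_{r-1},c_r)$ and $\psi(y)=\int_y^1\zeta$. Then $\hat P(r)=\psi(c_{r-1})$, and Eq.~\eqref{leibniz} yields
\begin{equation}\label{power}
P^k(a,b)=k\int_0^{c_{a\wedge b}}\psi(y)^{k-1}dy .
\end{equation}

The central estimate concerns
\[
Q_{ab}=s^{ab}\cdot(S-\Pi)s^{ab},\qquad Q^\times=\sum_{i,j}A_{ij}\,s^1_i\tilde s^1_i\,s^1_j\tilde s^1_j .
\]
A priori these quantities could be of order $N$.

\begin{proposition}\label{ir}
For large $N$, $\E Q_{12}^2+\E(Q^\times)^2\le C$ for all $t\in[0,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $Q_{11}=0$, integration by parts gives
\[
\frac d{dt}\E\varphi(F_t,\tilde F_t)=\frac{\beta^2}4\E\Big[(\varphi_{11}-\varphi_1)Q_{12}+(\varphi_{22}-\varphi_2)\tilde Q_{12}+2\varphi_{12}Q^\times\Big],
\]
where subscripts on $\varphi$ denote derivatives and $\tilde Q_{12}$ refers to the second system. Proposition~\ref{ir} bounds the right side when $\varphi$ has bounded first and second derivatives. Smoothing a Lipschitz function on scale one shows that the laws of $(F_t,\tilde F_t)$ at $t=0$ and $t=1$ are at bounded Wasserstein-1 distance. Taking $\varphi$ linear and quadratic gives $|\frac d{dt}\Var Y_t|\le C(1+\sd(Y_t))$ for $Y_t=F_t$ and for $Y_t=F_t-\tilde F_t$. So these standard deviations change by $O(1)$. At $t=0$ the two systems are independent SK models with the added field. We remove that field at both ends by Eq.~\eqref{weak}.
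\end{proof}

\paragraph{Probability distribution of the overlap.}
We first show that the level of two replicas determines their local overlaps, with very high probability. Write $J_{ij}=\sqrt{(S_t)_{ij}}\,g_{ij}$. A gauge transformation by $\tau\in\{\pm1\}^N$ multiplies $g_{ij}$ by $\tau_i\tau_j$, and multiplies $s_i$ and the $i$th component of every $\omega$ by $\tau_i$.

\begin{lemma}\label{conc}
Let $Y$ be a gauge invariant function of $g$, of the spins of one replica, and of the vectors $\omega_1,\dots,\omega_K$ on its path. If $Y$ is $\kappa$-Lipschitz in $(g,\omega)$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\kappa^2/2}$. This also holds when $h=0$.
\end{lemma}

\begin{proof}
The joint density of $(g,\omega,s)$ relative to Gaussian measure is
\[
\exp\Big(\beta H_J(s)+h\sum_l\omega_l\cdot s-\Delta\sum_{l=0}^K\Psi_l\Big).
\]
Each $\Psi_l$ is convex in $(g,\omega)$. The Bakry-\'Emery criterion therefore gives the bound conditionally on $s$. By gauge invariance, the conditional law of $Y$ does not depend on $s$.
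\end{proof}

Let $\bar q_l=\Ec_ls_i^1s_i^2$ and $\bar q_{K+1}=1$. These numbers do not depend on $i$, by (A1). They are nondecreasing in $l$, and $\bar q_0=0$. Let $w$ be a probability vector with $N|w|^2\le C_1$, such as a row of $S_t$. Put
\[
R_{ab}=w\cdot s^{ab},\qquad\phi_u(\lambda)=\Ec_ue^{\lambda R_{12}},\qquad u_0=\lceil\log^3N\rceil .
\]

\begin{lemma}\label{sync}
Uniformly in $t$, $w$, $u_0\le u\le K$ and $|\lambda|\le\log^2N$,
\[
\bar q_{u-1}-o(1)\le\phi_u'(\lambda)/\phi_u(\lambda)\le\bar q_{u+1}+o(1).
\]
For $u\le u_0$ we have $\Ec_u\cosh\lambda R_{12}\le\phi_{u_0}(|\lambda|)$.
\end{lemma}

\begin{proof}
Let $\mathcal F_l$ be generated by $J$ and the first $l$ vectors on a path. The moment $\Ec_uR_{12}^k$ is the mean squared norm of $\E[s^{\otimes k}|\mathcal F_u]$, with weights $w^{\otimes k}$. It is thus nonnegative and nondecreasing in $u$, which proves the last claim.

Now fix $1\wedge2=u\ge u_0$, and let $\hat\Ec$ be $\Ec$ tilted by $e^{\lambda R_{12}}/\phi_u$. Put $X(a,b)=\hat\Ec R_{ab}-\bar q_{a\wedge b}$. We claim that for every position of $a$ and every $1\le l\le K$,
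\begin{equation}\label{gg}
\sum_{b:\,a\wedge b=l}X(a,b)=o(\Delta^2).
\end{equation}
This is a Ghirlanda-Guerra identity \cite{GG}, with an error that is small even under the tilt.

To prove it, let $Y_l=h^{-1}\sum_iw_is_i^a\omega_i(\alpha^a|l)$, $Y_{K+1}=1$ and $Y=Y_l-Y_{l+1}$. Integration by parts gives $\E Y=-\Delta\bar q_l$ and identifies the left side of Eq.~\eqref{gg} with $\hat\Ec Y-\E Y$. The function $Y$ is $CK^{-5/2}$-Lipschitz. Every tree on three replicas has probability at least $c\Delta^2$, so $\hat\Ec$ has relative entropy at most $C\log^2N$ with respect to $\E$. Lemma~\ref{conc} and the entropy inequality give $|\hat\Ec Y-\E Y|\le CK^{-5/2}\log N=o(\Delta^2)$.

Take $a=2$ and $l=u$ in Eq.~\eqref{gg}. It gives $\sum_{b:\,2\wedge b=u}\hat\Ec(R_{12}-R_{2b})=O(\Delta)$. The term $b=1$ vanishes and all other weights are negative. Exchanging $1$ and $b$ preserves the tree, so
\[
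2\phi_u\,\hat\Ec(R_{12}-R_{2b})=\Ec(e^{\lambda R_{12}}-e^{\lambda R_{2b}})(R_{12}-R_{2b}).
\]
All terms therefore have the same sign. The position $b=3$ with $1\wedge3=2\wedge3=u$ has weight of modulus at least $x_u=u\Delta$. Using $(e^{y/2}-e^{z/2})^2\le\frac14(e^y-e^z)(y-z)$, we get
\[
\Ec\big(e^{\lambda R_{12}/2}-e^{\lambda R_{23}/2}\big)^2\le C|\lambda|\phi_u/u=o(\phi_u).
\]
For four replicas with all levels equal to $u$, the triangle inequality gives the same bound with $R_{34}$ in place of $R_{23}$. By Cauchy-Schwarz,
\[
\frac{\phi_u'}{\phi_u}=\frac{\Ec R_{34}e^{\lambda R_{34}}}{\phi_u}=\hat\Ec R_{34}+o(1)=\hat\Ec|m_u|_w^2+o(1).
\]
Here $m_l=\E[s^3|\mathcal F_l]$ is taken along the path of replica $3$, and the inner product has weights $w$.

Suppose $u<K$. Equation~\eqref{gg} with $a=3$ and $l=u+1$ has a single term, of weight $-\Delta$. It gives $\hat\Ec|m_{u+1}|_w^2=\bar q_{u+1}+o(1)$. The tilt does not affect the martingale step from $m_u$ to $m_{u+1}$, so the upper bound follows. For $u=K$ it is trivial.

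For the lower bound let $l=u-1$ and $1\wedge b=l$. For every $a$ with $1\wedge a\ge u$, Eq.~\eqref{gg} again has a single term, so $X(a,b)=o(\Delta)$. In particular $\hat\Ec\langle m_u,m_l\rangle_w=\bar q_l+o(1)$. Next apply Eq.~\eqref{gg} with $b$ in the role of $a$. The only term not yet bounded is $(x_l-2x_u)X(b,b')$, where $1\wedge b'=b\wedge b'=l$. Hence $X(b,b')=o(1)$, that is, $\hat\Ec|m_l|_w^2=\bar q_l+o(1)$. We conclude with $|m_u|_w^2\ge2\langle m_u,m_l\rangle_w-|m_l|_w^2$.
\end{proof}

Call an event \emph{negligible} if, given any tree, its probability is $O(N^{-k})$ for every $k$. By Markov's inequality, for fixed $\delta>0$ and outside a negligible event,
\begin{equation}\label{tails}
\bar q_{u-1}-\delta\le R_{12}\le\bar q_{u+1}+\delta\quad(u\ge u_0),\qquad|R_{12}|\le\bar q_{u_0+1}+\delta\quad(u<u_0),
\end{equation}
where $u=1\wedge2$. Taking $w$ uniform and averaging over $u$ gives
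\begin{equation}\label{eps}
\epsilon_N:=\sup_t\|q_{12}-\bar q_{1\wedge2}\|_2\to0 .
\end{equation}
It remains to identify $\bar q_l$. Put $D(t)=\E(q_{12}-p_{1\wedge2})^2$.

\begin{lemma}\label{ident}
$D(0)\to0$.
\end{lemma}

\begin{proof}
We compare our system with a reference system. This is Guerra's interpolation, with SK couplings $\sqrt{1-\tau}\,J$ and a cascade field of covariance $\tau\beta^2p_{a\wedge b}$ at each site. By Guerra's sum rule \cite{Guerra} and the Parisi formula, its value of $\E(q_{12}-p_{1\wedge2})^2$, integrated over $\tau\in[0,1]$, tends to zero. We can thus choose $\tau=\tau_N\to0$ at which this value tends to zero.

Consider the gauge invariant observable $N^{-1}s\cdot J^ks$. On the convex set $\{\|J\|\le3\}$ it is $C_kN^{-1/2}$-Lipschitz in $g$. Extend it from that set with the same constant and the same invariance. By Lemma~\ref{conc}, in the unperturbed SK model the extension deviates from its mean by any fixed amount only with exponentially small probability. Both our system and the reference system differ from that model by a field of variance $o(N)$ and a term bounded by $o(N)\|J\|$. Also $\|J\|\le3$ with high probability, and $\|J\|$ has bounded moments. Therefore
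\begin{equation}\label{same}
N^{-1}\E\,s\cdot J^ks\quad\text{is the same in both systems, up to }o(1).
\end{equation}

Let $Y^{(k)}(a,b)=N^{-1}\Ec\,s^a\cdot J^ks^b$. Let $P(a,b)$ be $\bar q_{a\wedge b}$ in our system and $p_{a\wedge b}$ in the reference system, with $P(a,a)=1$. Integrate by parts in the first factor $J$. The Gibbs weights contribute $\beta\sum_c\Ec\,q_{ac}N^{-1}s^c\cdot J^{k-1}s^b$. The other factors of $J$ contribute $\sum_{l\le k-2}\Ec\,(N^{-1}\Tr J^l)\,N^{-1}s^a\cdot J^{k-2-l}s^b$. Both statements hold up to $o(1)$. By Eq.~\eqref{eps} and Wigner's theorem,
\[
Y^{(k)}=\beta PY^{(k-1)}+\sum_{l\le k-2}\sigma_lY^{(k-2-l)}+o(1),\qquad Y^{(0)}=P+o(1),
\]
where the $\sigma_l$ are the semicircle moments. The errors are measured in the norm $|Y(1,1)|+\E|Y(1,2)|$, in which multiplication by $P$ is bounded.

Thus $Y^{(k)}$ is, up to $o(1)$, a fixed polynomial in $P$ with leading term $\beta^kP^{k+1}$. By Eq.~\eqref{same} and induction, the numbers $P^k(1,1)$ agree asymptotically in the two systems. By Eq.~\eqref{power}, so do all moments $\int_0^1\psi^k$. The functions $\psi$ are nonincreasing, Lipschitz and concave. Hence they have the same limit, and so do their derivatives almost everywhere. The law of $\bar q_{1\wedge2}$ therefore converges to $\nu$, and its quantile function converges to $p$ in $L^2$. Equation~\eqref{eps} completes the proof.
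\end{proof}

Call a sequence $t=t_N$ \emph{good} if $D(t_N)\to0$ and $\E F_{t_N}/N\to\mathcal P$.

\begin{lemma}\label{local}
Along a good sequence, for every $\delta>0$, the following events are negligible:
\[
\max_i|(S_ts^{12})_i-p_{1\wedge2}|>\delta,\qquad\max_i\Big|\sum_j(A_t)_{ij}s^1_j\tilde s^1_j\Big|>\delta .
\]
\end{lemma}

\begin{proof}
We drop the index $t$. Since $\Delta\sum_l(\bar q_l-p_l)^2\le D$, monotonicity and the continuity of $p$ give $\bar q_l-p_l\to0$ uniformly for $x_l$ bounded away from $1$.

Given the bonds, the two systems are independent, as are two replicas at level $0$. Apply Cauchy-Schwarz to the tensors $\E[s^{\otimes2k}|J]$ and $\E[\tilde s^{\otimes2k}|\tilde J]$, and use $|A_{ij}|\le S_{ij}$. This gives
\[
\E\Big(\sum_jA_{ij}s^1_j\tilde s^1_j\Big)^{2k}\le\Ec_0(Ss^{12})_i^{2k}.
\]
The second event is then negligible by Lemma~\ref{sync}, because $\bar q_{u_0+1}\to0$.

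For the first event, Eq.~\eqref{tails} gives everything except the upper bound at levels with $x_l$ near $1$, where $p_l=q_*$. At these levels it does give $w\cdot s^{12}\ge q_*-\delta$ for every admissible $w$ and every $\delta>0$. We claim that it suffices to prove $q_{12}\le q_*+\delta$, again for every $\delta>0$. Indeed, for a row $w$ of $S$ and a constant $b\ge2$, write
\[
w=b/N-(b/N-w)_++(w-b/N)_+ .
\]
The middle vector is a multiple of an admissible one, and the last has mass at most $C/b$. The upper bound for $w\cdot s^{12}$ follows by taking $b$ large.

It is therefore enough to show that for each $\delta>0$ there is $\delta'>0$ such that
\[
\mathcal U=\{(s^1,s^2):\ \min_i(Ss^{12})_i\ge q_*-\delta',\ q_{12}\ge q_*+\delta\}
\]
has exponentially small probability. We may take $h=0$, by the remark after Eq.~\eqref{weak}. In bounding the restricted free energy we may also assume $S\succeq0$, since replacing $S$ by $(S+o(1)\mathrm{Id})/(1+o(1))$ changes the covariance by $o(N)$ and $Ss^{12}$ by $o(1)$.

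We first show that the function $\Gamma$ associated with $\nu$ satisfies
\begin{equation}\label{top}
\Gamma(r)-r\le-c_0(r-q_*)^2\quad\text{on }[q_*,1],\qquad c_0>0 .
\end{equation}
On this interval $\Phi_y=\tanh y$. The density of $y_r$ is $\cosh(y)f(y)$ with $f$ even and log-concave \cite[Prop.~4.1]{Lop}. Equation~\eqref{Gamma} gives $\Gamma''=2\beta^4\int(2\,\mathrm{sech}^3y-3\,\mathrm{sech}^5y)f(y)\,dy$. The expression in parentheses has integral $-\pi/8$ and changes sign once, from negative to positive, as $|y|$ grows. Since $f$ is nonincreasing in $|y|$, we have $\Gamma''<0$. Together with $\Gamma(q_*)=q_*$ and $\Gamma'(q_*)\le1$, this proves Eq.~\eqref{top}.

Fix a small $\eta>0$. Only boundedly many eigenvalues of $S$ exceed any fixed positive number. For $\delta'$ small in terms of $\eta$, we can thus cover $\mathcal U$ by boundedly many cells
\[
(s^{12}-u)\cdot S(s^{12}-u)\le\eta^2N,
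\]
where $u\in[-1,1]^N$, the vector $v=Su$ lies in $[q_*,1]^N$, and its average is $\bar v\ge q_*+\delta$. To get the centers, take a net of vectors $s^{12}$ from $\mathcal U$ and replace each by $(1-\kappa)s^{12}+\kappa\one$, with $\kappa=\delta'/(1-q_*)$. In a cell, $q_{12}\ge\bar v-\eta$.

Apply Guerra's interpolation to two copies restricted to a cell \cite[Ch.~14]{Tal}. We use the following path of $2\times2$ matrices with entries in $\mathbb R^N$.
\begin{itemize}
\item All four entries equal $r\one$ for $0\le r\le q_*$, with cascade parameter $\zeta(r)/2$, where $\zeta$ is the distribution function of $\nu$.
\item All four entries then move to $u$, with parameter $\frac12$.
\item The two diagonal entries then move to $\one$, with parameter $1$.
\end{itemize}
The field covariances are $\beta^2S$ applied to these entries. They are nondecreasing because $q_*\le v_i\le1$. Since $S\succeq0$, the only positive term in the derivative of the interpolation is the self-overlap term, which is at most $\beta^2\eta^2N/2$. In the subtracted term, the last two steps contribute $\frac{\beta^2}4[2(u\cdot Su-Nq_*^2)+2(N-u\cdot Su)]$. So the subtracted term is twice the one in the Parisi functional.

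Relax the restriction with a multiplier $\lambda\ge0$ for $\one\cdot s^{12}$. At $\lambda=0$ the term of site $i$ equals $2\Phi(0,0)$, and its derivative in $\lambda$ is $\Gamma(v_i)$. Its second derivative is always at most $1$. By Eq.~\eqref{top} and Jensen's inequality,
\[
\frac1N\E\log\sum_{\rm cell}e^{\beta H_J(s^1)+\beta H_J(s^2)}\le2\mathcal P-\lambda(c_0\delta^2-\eta)+\frac{\lambda^2}2+\frac{\beta^2\eta^2}2+o(1).
\]
For $\lambda=c_0\delta^2$ and small $\eta$ this is less than $2\mathcal P$ by a fixed amount. Gaussian concentration and $\E F_t/N\to\mathcal P$ finish the proof.
\end{proof}

\paragraph{Replica calculation.}
Consider a single spin $\varepsilon$ in a cascade field of covariance $\beta^2p_{a\wedge b}$. Its law is given by the Parisi diffusion for the step function $\zeta=x_l$ on $[p_{l-1},p_l)$, with $\zeta=1$ on $[p_K,1]$. Two replicas share the diffusion up to time $p_{a\wedge b}$. In this section $\Phi$, $\mathcal F_l$ and $m_l$ refer to this scalar process. Thus $m_l=\E[\varepsilon|\mathcal F_l]=\Phi_y(p_l,y_{p_l})$ for $l\le K$, and we put $m_{K+1}=\varepsilon$ and $\Gamma_l=\E m_l^2$.

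For $r>u$ let $g^u_r=\E[(m_r-m_{r-1})^2|\mathcal F_u]$. The formula for the drift of $\Phi_{yy}$ gives
\[
\chi_u:=\sum_{r>u}x_rg_r^u=\Phi_{yy}(p_u,y_{p_u}).
\]
The step function converges to the distribution function of $\nu$, and $p_u$ lies in the support of $\nu$. Hence
\begin{equation}\label{replicon}
\beta^2\rho_u\le1+o(1)\quad\text{uniformly in }0\le u\le K,\qquad\rho_u:=\E\chi_u^2 .
\end{equation}

Let $\mathcal X$ be the space of functions $X(a,b)=X(b,a)$, $a\ne b$, of the tree of $1,2,a,b$, with the supremum norm. Define
\[
(TX)(a,b)=\beta^2\sum_{c<d}\Cov(\varepsilon^a\varepsilon^b,\varepsilon^c\varepsilon^d)\,X(c,d).
\]
An operator given in this way by a bounded kernel has bounded norm, whatever the value of $K$.

\begin{lemma}\label{stab}
For large $N$ and all $\lambda\in[0,1-\gamma]$, the operator $1-\lambda T$ is invertible on $\mathcal X$, and $\|(1-\lambda T)^{-1}\|\le C$.
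\end{lemma}

\begin{proof}
Put $z=\lambda\beta^2$, so that $z\rho_u\le1-\gamma/2$. For $a\wedge b=u$ we have
\[
\varepsilon^a\varepsilon^b-\Gamma_u=\xi_u(a)+\xi_u(b)+(\varepsilon^a-m_u)(\varepsilon^b-m_u),\qquad\xi_u=m_u\varepsilon-\tfrac12(m_u^2+\Gamma_u).
\]
The last product is uncorrelated with every $\xi_v(c)$, because the path of $c$ follows at most one of $a,b$ beyond depth $u$. Two such products are correlated only if their replicas can be matched in pairs at levels above $u$. Hence
\[
\lambda T=z\mathcal R+IVI^*,
\]
with the following notation.

First,
\[
\mathcal RX=\sum_u\sum_{r,l>u}c^u_{rl}\,E_rX^uE_l,\qquad c^u_{rl}=\E g^u_rg^u_l\ge0,\qquad X^u(a,b)=X(a,b)1\{a\wedge b=u\}.
\]
Second, $(If)(a,b)=f_{a\wedge b}(a)+f_{a\wedge b}(b)$ and $(I^*X)_u(a)=\sum_{b:\,a\wedge b=u}X(a,b)$. Third, $V(a,c)$ is the matrix with entries $z\,\E\xi_u(a)\xi_v(c)$, $0\le u,v\le K$. We have $V=\sum_rV_rE_r$, where $V_r\succeq0$ is $z$ times the covariance matrix of the $r$th martingale increment of $\xi$.

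\emph{The replicon part.} We have $\sum_{r,l}c^u_{rl}\le1$ and $\sum_{r,l}c^u_{rl}x_rx_l=\rho_u$. The entries of $E_{r_1}\cdots E_{r_k}$ are at most $\sum_j\prod_{i\ne j}x_{r_i}$. So for $k\ge2$ the kernel of $\mathcal R^k$ is bounded by $k^2\max_u\rho_u^{k-2}$. Consequently $G_0=(1-z\mathcal R)^{-1}$ exists and has bounded norm.

\emph{Reduction of the remainder.} Direct substitution gives $\mathcal RI=I\mathcal A$. Both $\mathcal A$ and $I^*I$ are diagonal in $u$, with
\[
\mathcal A^u=\sum_{r>u}\E(g_r^u\chi_u)E_r,\qquad(I^*I)^u=-\Delta+E_u-E_{u+1}.
\]
As above, $(1-z\mathcal A^u)^{-1}=\sum_rb^u_rE_r$ with $b^u_r\ge0$ and $\sum_rb^u_r\le C$. Also $(E_{u+1}-E_u)\mathcal A^u=\rho_u(E_{u+1}-E_u)$. Thus $M=-I^*G_0I$ is diagonal in $u$, with
\begin{equation}\label{M}
M^u=\Delta\sum_rb^u_rE_r+\kappa_u(E_{u+1}-E_u),\qquad\kappa_u=(1-z\rho_u)^{-1}.
\end{equation}
Each $\hat M(r)$ is a nonnegative diagonal matrix. Its entries are $O(\Delta)$, except possibly the one with $u=r-1$, which is $O(1)$. So its trace is bounded.

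Since $\hat V(r)\succeq0$, the matrix $1+\hat M(r)\hat V(r)$ is invertible. Therefore $U=V(1+MV)^{-1}$ exists, and
\begin{equation}\label{woodbury}
(1-\lambda T)^{-1}=G_0+G_0\,IUI^*\,G_0 .
\end{equation}
Write $|\cdot|$ for the largest modulus of an entry. From $0\preceq\hat U(r)\preceq\hat V(r)$ we get $|\hat U(r)|\le C$. It remains to prove $\sum_r|U_r|\le C$, since then $IUI^*$ has a bounded kernel.

\emph{Regularity.} Put $\delta_r=p_r-p_{r-1}$ for $1\le r\le K$, and $\delta_0=\delta_{K+1}=1$, so that $\sum_r\delta_r\le3$. Let $e_u$ be the coordinate vectors. We claim that for $1\le r\le K$ and every $l$,
\begin{equation}\label{reg}
|V_r|\le C\delta_r,\qquad|\hat V(l)(e_r-e_{r-1})|\le C\delta_r,\qquad|\kappa_r-\kappa_{r-1}|\le C\delta_r .
\end{equation}
The last bound follows from Eq.~\eqref{Gamma}.

For the other two, resample the Brownian increment on one edge of depth $r$. The drift is Lipschitz, so every $m_l$ with $l\le K$ changes by $O(\sqrt{\delta_r})$ in $L^2$. The same is true of any fixed polynomial in these variables. Applying this to $\E[\xi_u|\mathcal F_K]$ gives the first bound. Next,
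\[
\xi_r-\xi_{r-1}=(m_r-m_{r-1})\big(\varepsilon-\tfrac12(m_r+m_{r-1})\big)+\text{const}.
\]
After the spins are averaged out, the covariance of this variable at $a$ with $\xi_v(c)$ has the form $\E(m_r-m_{r-1})Y$, where $Y$ is such a polynomial. The expectation vanishes if $Y$ is replaced by its resampled version, so it is $O(\delta_r)$. By summation by parts, $\hat V(l)$ is a combination of the matrices $V(a,c)$ whose coefficients have total modulus at most $2$. This proves the second bound.

\emph{Summation.} Equation~\eqref{leibniz} gives
\[
U_r=\big(1-\hat U(r+1)\hat M(r+1)\big)V_r\big(1-\hat M(r)\hat U(r)\big)-\hat U(r+1)M_r\hat U(r).
\]
The first term has entries $O(\delta_r)$, because the $\hat M$ are diagonal with bounded trace. By Eq.~\eqref{M},
\[
M_r=\mathrm{diag}(\Delta b^u_r)+\kappa_{r-1}e_{r-1}e_{r-1}^T-\kappa_re_re_r^T,
\]
where terms with an index outside $\{0,\dots,K\}$ are omitted. The first part contributes at most $C\sum_{r,u}\Delta b_r^u\le C$ in total. Since $\hat U=(1-\hat U\hat M)\hat V$, Eq.~\eqref{reg} gives $|\hat U(l)(e_r-e_{r-1})|\le C\delta_r$. As $\hat U$ is symmetric, the two rank one terms together contribute $O(\delta_r)$. Summing over $r$ completes the proof.
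\end{proof}

\paragraph{Cavity calculation.}
We now combine the last two sections.

\begin{lemma}\label{cav}
Along every good sequence, $\E Q_{12}^2+\E(Q^\times)^2$ is bounded.
\end{lemma}

\begin{proof}
We shall modify the bonds and fields at one or two sites, always interpolating the covariance linearly. The covariance changes by $O(1)$. By Eq.~\eqref{ibp} and Gronwall's inequality, conditional averages of nonnegative functions then change by at most a constant factor. In particular, negligible events stay negligible.

Let $\Ec^*$ be the average in which the chosen sites have lost their bonds and their fields $h\omega$, and feel independent cascade fields of covariance $\beta^2p_{a\wedge b}$ instead. Under $\Ec^*$ their spins are independent copies of $\varepsilon$, independent of the remaining spins. Let $\Ec'$ be $\Ec$ or one of the modifications introduced below. In the interpolation from $\Ec'$ to $\Ec^*$, the derivative of the covariance between distinct replicas is $o(1)$ outside an event of probability $N^{-20}$. This follows from Lemma~\ref{local}, together with $\max(S_t)_{ij}\le CN^{-1/2}$ and $Kh^2\to0$. Hence, for functions of boundedly many replicas with $|f|\le N^3$,
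\begin{equation}\label{decouple}
|\Ec'f-\Ec^*f|\le o(1)\,\Ec|f|+N^{-10}.
\end{equation}

\emph{Linear statistics in one system.} Let $B$ be the maximum of $1$ and of $(\Ec_l(e\cdot s^{12})^4)^{1/4}$, taken over all levels $l$ and all unit vectors $e\perp\one$. Clearly $B\le\sqrt N$. We show that $B\le C$. Write $S_i$ for the $i$th row of $S_t$.

Fix $i\ne j$. For $k\notin\{i,j\}$, move the variances of the bonds $ik$ and $jk$ linearly to their common average. At the end of this interpolation the sites $i$ and $j$ are exchangeable. So for any $f^-$ that does not depend on the spins at $i$ and $j$, Eq.~\eqref{ibp} gives the exact identity
\begin{equation}\label{swap}
\Ec f^-(s_i^{ab}-s_j^{ab})=\frac{\beta^2}2\int_0^1d\tau\sum_{c<d}\Ec^{(\tau)}f^-\,Y^{cd}\,(s_i^{ab}-s_j^{ab})(s_i^{cd}-s_j^{cd}).
\end{equation}
Here $\Ec^{(\tau)}$ is the interpolating average and
\[
Y^{cd}=\sum_{k\ne i,j}(S_i-S_j)_k\,s_k^{cd}.
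\]
The coefficients of $Y^{cd}$ sum to zero and have norm $O(N^{-1/2})$. Hence $\|Y^{cd}\|_4\le CBN^{-1/2}$.

Let $f=(e\cdot s^{12})^3$, and obtain $f^-$ by deleting the terms $i,j$ from $e\cdot s^{12}$. Then $\|f-f^-\|_{4/3}\le C(|e_i|+|e_j|)B^2$. Use Eq.~\eqref{decouple} to replace $\Ec^{(\tau)}$ by $\Ec^*$ in Eq.~\eqref{swap}. The spins at $i$ and $j$ then give the factor $2\Cov(\varepsilon^a\varepsilon^b,\varepsilon^c\varepsilon^d)$. Use Eq.~\eqref{decouple} once more to return from $\Ec^*f^-Y^{cd}$ to $\Ec f^-Y^{cd}$. By H\"older's inequality,
\begin{align*}
\Ec f(s_i^{ab}-s_j^{ab})={}&\beta^2\sum_{c<d}\Cov(\varepsilon^a\varepsilon^b,\varepsilon^c\varepsilon^d)\,\Ec f\,(S_i-S_j)\cdot s^{cd}\\
&+O\big((|e_i|+|e_j|)B^2+(S_t)_{ij}B^3\big)+o(B^4N^{-1/2}).
\end{align*}
Average over $j$. The function $X(a,b)=\Ec f\,(s^{ab}-q_{ab}\one)$, which takes values in $\one^\perp$, satisfies
\[
X=(S_t\otimes T)X+\mathcal E,\qquad\sup|\mathcal E|\le CB^2+o(B^4),
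\]
where $|\cdot|$ is now the Euclidean norm.

By Lemma~\ref{stab} and a Neumann series, $(1-\lambda T)^{-1}$ is bounded on a fixed complex neighborhood of $[0,1-\gamma]$. By (A2), a fixed contour in this neighborhood surrounds the spectrum of $S_t$ on $\one^\perp$, at a fixed distance from it. Thus
\[
X=\frac1{2\pi\mathrm i}\oint(\lambda-S_t)^{-1}\otimes(1-\lambda T)^{-1}\,\mathcal E\,d\lambda,
\]
and $\sup|X|\le CB^2+o(B^4)$. Since $e\cdot X(1,2)=\Ec(e\cdot s^{12})^4$, we obtain $B^4\le CB^2+o(B^4)$. Hence $B\le C$.

\emph{The quadratic form.} Put $\dot S=S-\Pi$ and $Z_i=(\dot Ss^{12})_i$. Then $\|Z_i\|_4\le CN^{-1/2}$ and $\sum_iZ_i=0$, so
\[
Q_{12}=\frac1{2N}\sum_{i,j}(s_i^{12}-s_j^{12})(Z_i-Z_j).
\]
Deleting the spins at $i$ and $j$ changes $Z_i-Z_j$ by $O(|\dot S_{ij}|)$ and changes $Q_{12}$ by $O(|Z_i|+|Z_j|+|\dot S_{ij}|)$. Apply Eq.~\eqref{swap} to $Q_{12}(Z_i-Z_j)$ with these spins deleted. H\"older's inequality gives
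\[
\big|\Ec\,Q_{12}(Z_i-Z_j)(s_i^{12}-s_j^{12})\big|\le C\big(1+\|Q_{12}\|_2\big)\big(N^{-1}+|\dot S_{ij}|\big).
\]
Summing over $i,j$ and using $\sum_j|\dot S_{ij}|\le2$, we get $\|Q_{12}\|_2^2\le C(1+\|Q_{12}\|_2)$ at every level.

\emph{The two systems.} Write $s^a\tilde s^b$ for the sitewise product. Let $B'$ be the maximum of $1$ and of $\|e\cdot s^1\tilde s^1\|_4$ over all unit vectors $e$. Fix $i$, and switch off the covariances $(A_t)_{ik}$ linearly. At the end, the law is invariant under reversing $s_i$ together with its bonds and fields in the first system alone. So for $f^-$ not depending on site $i$,
\begin{equation}\label{cross}
\Ec f^-s_i^a\tilde s_i^b=\beta^2\int_0^1d\tau\sum_c\sum_d\Ec^{(\tau)}f^-\,(A_ts^c\tilde s^d)_i\;s_i^as_i^c\,\tilde s_i^b\tilde s_i^d .
\end{equation}
Take $f=(e\cdot s^1\tilde s^1)^3$ and $X(a,b)=\Ec f\,s^a\tilde s^b$, and decouple site $i$ in both systems. The same estimates as before give
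\[
X=\beta^2(A_t\otimes P\otimes P)X+\mathcal E,\qquad\sup|\mathcal E|\le CB'^2+o(B'^4),
\]
where now $P(a,c)=\E\varepsilon^a\varepsilon^c=\Gamma_{a\wedge c}$.

We have $\hat P(1)=\chi_0$, and $\beta\chi_0\le1+o(1)$ by Eq.~\eqref{replicon}. By Eq.~\eqref{power}, the entries of $P^k$ are at most $k\chi_0^{k-1}$. Using (A3), the $k$th power of $\beta^2A_t\otimes P\otimes P$ therefore has norm at most $Ck^2(1-\gamma/2)^k$. The Neumann series converges, and $B'\le C$ follows as before.

Finally let $Z_i=(As^1\tilde s^1)_i$, so that $\|Z_i\|_4\le CN^{-1/2}$. We have $Q^\times=\sum_is_i^1\tilde s_i^1Z_i$, and $Q^\times-2s_i^1\tilde s_i^1Z_i$ does not depend on site $i$. Apply Eq.~\eqref{cross} to $f^-=(Q^\times-2s_i^1\tilde s_i^1Z_i)Z_i$ and sum over $i$. This gives $\|Q^\times\|_2^2\le C(1+\|Q^\times\|_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ir}]
Let $\eta_N=D(0)+\sqrt{\epsilon_N}+1/N$. This tends to zero by Lemma~\ref{ident} and Eq.~\eqref{eps}. Let $t_N^*\le1$ be the largest time such that
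\[
D(t)\le\eta_N\quad\text{and}\quad|\E F_t-\E F_0|\le\sqrt N\qquad\text{on }[0,t_N^*].
\]
Every sequence $t_N\le t_N^*$ is good. Apply Lemma~\ref{cav} to the sequence that maximizes $\E Q_{12}^2+\E(Q^\times)^2$ on $[0,t_N^*]$. This proves the desired bound uniformly on that interval. In particular $|\frac d{dt}\E F_t|\le C$ there.

The law of the tree does not depend on $t$. When we differentiate $D$ at a given $t$, we may therefore subtract the function of the tree $(\bar q_{1\wedge2}-p_{1\wedge2})^2$, frozen at that $t$. What remains has $L^2$ norm at most $4\epsilon_N$. Equation~\eqref{ibp} and Cauchy-Schwarz then give $|D'(t)|\le C\epsilon_N$.

For large $N$, both inequalities that define $t_N^*$ are thus strict at $t_N^*$. By continuity, $t_N^*=1$.
\end{proof}

\paragraph{Discussion.}
The relation $\theta=d\mu$ comes from two separate facts. The spatial structure of the bonds changes the free energy by far less than its fluctuations, because every nonuniform mode of the overlap is massive. The twist in the boundary conditions then decorrelates these fluctuations. In Eq.~\eqref{cross} it plays the role of a finite random perturbation of the bonds, with $\|A\|$ in place of the bond correlation $(1+\epsilon^2)^{-1/2}$ of \cite{Asp}. A domain wall is in this sense a form of bond chaos, and its free energy is the difference between two independent samples.

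Theorem~\ref{main} also covers a model with nearest neighbor geometry. Put $n$ spins on each site of a torus of fixed side $L\ge3$. Give each spin total bond variance $\frac12$ on its own site and $\frac1{4d}$ on each neighboring site, spread uniformly. Antiperiodic boundary conditions reverse a single layer of bonds. The eigenvalues for site-constant vectors are $\frac12(1+d^{-1}\sum_j\cos k_j)$, and the others are $O(1/n)$, so (A1)--(A3) hold as $n\to\infty$. Given \cite{OAI}, we get $n^{-1/6}\sd(F_P-F_{AP})\to\sqrt{2c_\beta}\,L^{d/6}$.

Our proof needs a fixed positive temperature, a fixed gap $\gamma$, and bounded $\Tr S^2$. It does not reach the ground state, the ring with $\sigma\ge\frac14$, or the Edwards-Anderson model. In the last case the gap closes like $L^{-2}$ and $\Tr S^2$ is extensive, and $\theta=d\mu$ remains a conjecture.

\end{document}
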